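# Sharp Rates for Augmented Distillation via an Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When real inputs are scarce, a student can be distilled on synthetic inputs drawn from short Markov chains that start at the training points. Fakoor et al. (2020) bound the resulting generalization gap by a bias plus a term of order $\sqrt{V/n}$, where $V$ is the VC dimension and $n$ the number of real points. This is the rate without augmentation, and their proof assumes that the synthetic and real points are independent. We remove that assumption and determine the true rate. For any sampler $K$ we define an effective dimension $V_K\le V$. With $m$ synthetic points, the worst-case error of the student has order

$$\frac{m}{n+m}\,\mathrm{TV}(p,pK)+\sqrt{\frac{V_K}{n}}+\sqrt{\frac{V}{n+m}}.$$

The upper and lower bounds agree up to universal constants for every atomless data distribution $p$, every sampler, and every $m$ up to $n^2/V$ divided by a squared logarithm. Beyond order $n^2/V$ the formula can fail. No mixing, reversibility or warm-start condition is needed.

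## 1 Introduction

Distillation fits a small student to the predictions of a large teacher [1, 2]. The teacher can label any input, so the statistical difficulty lies in finding inputs that represent the data distribution $p$. The FAST-DAD method of Fakoor, Mueller, Erickson, Chaudhari and Smola [3] learns the conditional law of each feature and runs a Gibbs sampler for a few rounds from each training point.

Their main result [3, Theorem 2] concerns the student $g^*$ fit to $n$ real points $X_n$ and $n$ synthetic points $X_n'$. It states that, with probability at least $1-\delta$,

$$D(f,g^*,p)\le D_{\rm emp}(f,g^*,X_n\cup X_n')+\sqrt{\frac{4V(c+\Delta_k)-\log\delta}{n}}+\Delta_k.\tag{1}$$

Here $D$ and $D_{\rm emp}$ are the population and empirical discrepancies from the teacher $f$, and $\Delta_k$ is the total-variation drift of $p$ under $k$ Gibbs steps. The proof assumes that $X_n'$ is independent of $X_n$ and that $\Delta_k$ is small compared with the target accuracy.

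**Motivation.** The sampler enters the error terms of (1) only through $\Delta_k$, so these terms cannot show a gain from augmentation. Moreover, independence holds only if a chain has entirely forgotten its starting point, whereas the experiments in [3] favor very short chains. We measure how much a chain remembers on the scale that a student of complexity $V$ can detect. This turns out to determine the variance.

We prove the following.

1. A bound for dependent synthetic data, for any $m$ and any sampler, in which $\sqrt{V/n}$ is replaced by $\sqrt{V_K/n}+\sqrt{V/(n+m)}$ and a remainder $\tilde O(V/n)$ (Theorem 2).
2. A matching lower bound for each individual distribution and sampler, for both the generalization gap and the excess risk of the student (Theorem 3).
3. An explicit form for Gibbs sampling, in terms of the pseudolikelihood error and the top $V$ singular values of the exact sampler, and a version for samplers and teachers fit on the same data (Corollaries 4 and 5).
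4. Examples showing that $V_K$ changes from order $V$ to $o(V)$ when the first Gibbs round is completed, and that a remainder of order $V/n$ is unavoidable (Propositions 6 and 7).

## 2 Related Work

Chen, Dobriban and Lee [4] show that averaging a loss over a group that preserves the data distribution cannot increase its Rademacher complexity. They also compute the asymptotic variance reduction in parametric models and treat approximate invariance. Group augmentation has since been studied through combinatorial dimensions [5] and, for projection estimators, through Fourier analysis [6]. For learned generators, Zheng, Wu and Li [7] give stability bounds that involve the total-variation error of the trained generator. Hsu et al. [8] analyze distillation when $p$ has a bounded density with respect to the augmentation distribution. Spectra of augmentation operators are also central to the theory of self-supervised learning [9].

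The closest work on the sampler is that of Koehler, Lee and Vuong [10], which builds on [11]. They assume a reversible chain with a spectral gap after $r$ eigenvalues and a warm-start condition. They show that chains started from $\tilde O(r/\epsilon^2)$ data points come within total variation $\epsilon$ of $p$, and they allow for pseudolikelihood error. We borrow their relative-entropy perturbation argument in Corollary 4. Our theorems also cover chains that are still far from $p$ in total variation. To our knowledge, no earlier result identifies the worst-case error over VC classes for every Markov augmentation.

The proofs adapt three classical ideas. Lemma 8 extends the factorization in the little Grothendieck theorem [12] from the largest singular value to the largest $r$. The lower bound uses random hyperplane rounding, which goes back to the same source. Lemma 10 is a variant of Lindeberg's replacement method for the soft maximum [13, 14].

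## 3 From VC Dimension to Effective Dimension

**Setting.** Let $X_n=(x_1,\dots,x_n)$ be i.i.d. from a law $p$ on a Borel set $\mathcal X\subset\mathbb R^d$, with empirical measure $p_n$. We write $\mu h=\int h\,d\mu$.

The sampler is a Markov kernel $K$, where $K(x,\cdot)$ is the law of the output of a chain started at $x$. For example, $K=T^k$ for $k$ rounds of a Gibbs sampler $T$. Given $X_n$, the $m\ge1$ synthetic points $X_m'$ are independent, and the average of their conditional laws is $p_nK$. This covers running $m/n$ chains from each point, as in [3], and choosing each starting point at random from $X_n$. Put

$$N=n+m,\qquad \alpha=\frac mN,\qquad \Delta_K=\mathrm{TV}(p,pK)=\sup_B|p(B)-pK(B)|.$$

Our total variation is half the norm used in [3].

For a teacher $f$, a student $g\in\mathcal G$ and a discrepancy $\rho$, let $\ell_g(x)=\rho(f(x),g(x))\in[0,1]$. If $\hat\mu$ is the empirical measure of all $N$ points, then

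$$D(f,g,p)=p\ell_g,\qquad D_{\rm emp}(f,g,X_n\cup X_m')=\hat\mu\ell_g.$$

We abbreviate these to $D(g)$ and $D_{\rm emp}(g)$. We assume that $\mathcal L=\{\ell_g:g\in\mathcal G\}$ has pseudo-dimension at most an integer $V\ge1$. For binary predictions and the 0–1 discrepancy, the pseudo-dimension is the VC dimension of $\mathcal G$. We take $\mathcal L$ countable to avoid questions of measurability.

As in the proof of (1), $f$ and $K$ are fixed; Corollary 5 relaxes this. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Effective Dimension.** Let $\phi:\mathcal X\to\mathbb R^r$ be measurable, with Euclidean norm $|\phi(x)|\le1$ everywhere. Then $K\phi(x)$ is the mean of $\phi$ over the outputs of chains started at $x$. Define

$$\Gamma_r(K)=\sup_\phi\ \operatorname{tr}\Big[\operatorname{Cov}_{x\sim p}\big(K\phi(x)\big)^{1/2}\Big],\qquad V_K=\Gamma_V(K)^2.\tag{2}$$

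We call $V_K$ the *effective dimension*. We also write $v_K=\Gamma_1(K)^2$ and $\Gamma_\infty=\sup_r\Gamma_r$. A sampler that forgets its starting point has $V_K=0$.

Let $A_Kh=Kh-pKh$. By Jensen's inequality, $A_K$ is a contraction from $L^2(pK)$ to $L^2(p)$. Its singular values are $\sigma_j(K)=\inf_{\operatorname{rank}B<j}\|A_K-B\|\le1$.

**Lemma 1 (Properties of the effective dimension).** *Let $K,K'$ be Markov kernels.*

*(a) $\Gamma_r(K)$ is convex in $K$, and nondecreasing and subadditive in $r$.*

*(b) $\Gamma_r(KK')\le\Gamma_r(K)$. In particular, $V_{T^k}$ is nonincreasing in $k$.*

*(c) $\Gamma_r(K)^2\le\sum_{j\le r}\sigma_j(K)^2$. In particular, $V_K\le V$ and $v_K\le1$.*

*(d) $|\Gamma_r(K)-\Gamma_r(K')|\le2\sqrt{r\,\mathbb E_{x\sim p}\mathrm{TV}(K(x,\cdot),K'(x,\cdot))^2}$.*

*Proof.* Regard $A_K\phi$ as the linear map $\mathbb R^r\to L^2(p)$ that sends $e_j$ to $A_K\phi_j$. Its Gram matrix is $\operatorname{Cov}(K\phi)$, so the trace in (2) is the nuclear norm $\|A_K\phi\|_*$.

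Part (a) follows from the triangle inequality, by padding $\phi$ with zeros or splitting it into blocks of coordinates. For (b), note that $|K'\phi|\le1$.

For (c), the map $e_j\mapsto\phi_j$ into $L^2(pK)$ has Hilbert–Schmidt norm at most 1, and its range $E$ has dimension at most $r$. Hence $\|A_K\phi\|_*^2\le\|A_K|_E\|_{\rm HS}^2\le\sum_{j\le r}\sigma_j^2$.

For (d), use $\|\cdot\|_*\le\sqrt r\,\|\cdot\|_{\rm HS}$ and $|K\phi(x)-K'\phi(x)|\le2\,\mathrm{TV}(K(x,\cdot),K'(x,\cdot))$. ∎

## 4 Distillation via Dependent Augmented Data

### 4.1 Bounding the Generalization Gap

**Theorem 2 (Refinement of (1)).** *Let $0<\delta<1$ and $t=\log(3/\delta)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$|D(g)-D_{\rm emp}(g)|\le\alpha\Delta_K+C\left(\sqrt{\frac{V_K+v_Kt}{n}}+\sqrt{\frac{V+t}{n+m}}+R+\frac tn\right),\tag{3}$$

*where*

$$R=\min\left\{\frac Vn\log\Big(e+\frac nV\Big),\ \frac{\Gamma_\infty(K)}{\sqrt n}\right\}.$$

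*If $|\mathcal G|\le2^V$, the logarithm in $R$ can be omitted.*

The proof is in Appendix B. For a minimizer $g^*$ of $D_{\rm emp}$, the excess risk $D(g^*)-\inf_gD(g)$ is at most twice the right side of (3). Taking $m=n$ and using only $V_K\le V$ and $v_K\le1$ recovers (1) up to constants, without its two extra assumptions.

### 4.2 A Matching Lower Bound for Every Sampler

The leading terms of (3) are

$$\mathcal E=\alpha\Delta_K+\sqrt{\frac{V_K}{n}}+\sqrt{\frac{V}{n+m}}.$$

**Theorem 3 (Sharpness).** *There are universal constants $c,C_0>0$ with the following property. Let $p$ be any atomless law, let $K$ be any Markov kernel, and let $V\le n$. Suppose that $m\le n^2/V$ or that $\mathcal E\ge C_0V/n$. Take $f\equiv0$ and $\rho(y,y')=|y-y'|$. Then there is a nonrandom class $\mathcal G$ of at most $2^V$ students with values in $[0,1]$ such that, with probability at least $c$, every minimizer $g^*$ of $D_{\rm emp}$ satisfies*

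$$D(g^*)-D_{\rm emp}(g^*)\ge c\,\mathcal E\qquad\text{and}\qquad D(g^*)-\min_{g\in\mathcal G}D(g)\ge c\,\mathcal E.$$

The proof is in Appendix C. A class of $2^V$ functions has pseudo-dimension at most $V$, so the two theorems can be combined.

Suppose that $V\le n$ and $m\le n^2/(V\log^2(e+n/V))$. Then $R+1/n\le C\sqrt{V/N}$, and integrating the tail in (3) bounds the expected excess risk by $C\mathcal E$. Thus, for every atomless $p$ and every $K$,

$$c\,\mathcal E\ \le\ \sup\ \mathbb E\Big[D(g^*)-\inf_{g}D(g)\Big]\ \le\ C\,\mathcal E,\tag{4}$$

where the supremum is over distillation problems whose loss class has pseudo-dimension at most $V$. For students stored in $V$ bits, (4) holds for all $m\le n^2/V$.

This makes precise the trade-off that Fakoor et al. describe informally. Up to constants, the best number of rounds for the worst-case student class minimizes $\alpha\Delta_{T^k}+\sqrt{V_{T^k}/n}$. For a given sampler, the variance stops improving once $n+m$ reaches about $nV/V_K$.

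### 4.3 Gibbs Sampling with Estimated Conditionals

A *round* resamples each feature once, in a uniformly random order. Let $P$ be a round that uses the true conditionals, and $T$ a round that uses estimates $\hat p(\cdot\mid x^{-i})$. The estimates need not come from a joint distribution. Put $\lambda_j=\sigma_j(P)$ and

$$\varepsilon=\sum_{i=1}^d\mathbb E_{x\sim p}\,\mathrm{KL}\big(p(\cdot\mid x^{-i})\,\|\,\hat p(\cdot\mid x^{-i})\big).$$

This is the population excess loss of the pseudolikelihood objective used in [3].

**Corollary 4.** *Let $K=T^k$ and $V+t\le n$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$|D(g)-D_{\rm emp}(g)|\le C\sqrt{k\varepsilon+\frac{\sum_{j\le V}\lambda_j^{2k}+\lambda_1^{2k}t}{n}+\frac{V+t}{n+m}}+C\,\frac{V\log(e+n/V)+t}{n}.$$

*Proof.* Each exact single-feature update is an orthogonal projection on $L^2(p)$. An order and its reverse are equally likely, so $P$ is self-adjoint. Hence $\sigma_j(P^k)=\lambda_j^k$.

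Following [10], start both samplers from $p$. The exact chain is stationary, so by the chain rule the relative entropy between the two path laws is $k\varepsilon$. Data processing and Pinsker's inequality give

$$\mathbb E_{x\sim p}\,\mathrm{TV}\big(P^k(x,\cdot),T^k(x,\cdot)\big)^2\le k\varepsilon/2.$$

Therefore $\Delta_K\le\sqrt{k\varepsilon/2}$. By Lemma 1(c,d), $\Gamma_r(K)^2\le2\sum_{j\le r}\lambda_j^{2k}+4rk\varepsilon$. Insert the cases $r=V$ and $r=1$ into (3). ∎

Suppose, for instance, that the exact sampler has at most $r$ slow modes, so that $\lambda_{r+1}\le e^{-1/\tau}$ for some $1\le r<V$. After $k=\lceil\frac\tau2\log(V/r)\rceil$ rounds, the spectral sum is at most $2r$. The total-variation guarantee of [10] requires a time proportional to the logarithm of a $\chi^2$ warm-start bound. No such bound enters here.

FAST-DAD fits the teacher and the sampler on $X_n$ itself. Reusing data in this way can defeat data-based initialization, as Cao et al. [15] show for Langevin dynamics. A bound on description length is enough to control it.

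**Corollary 5.** *Let $(f_\theta,K_\theta)$ be a countable family of teacher–sampler pairs, each with a loss class of pseudo-dimension at most $V$. Fix weights $\omega_\theta>0$ with $\sum_\theta\omega_\theta\le1$. Select $\hat\theta$ as any measurable function of $X_n$, and then augment using $K_{\hat\theta}$. With probability at least $1-\delta$, (3) holds for the selected pair, with $t=\log(3/(\delta\omega_{\hat\theta}))$.*

*Proof.* Let $F_\theta(X_n)$ be the conditional probability that the stated bound for the pair $\theta$ fails when $K_\theta$ is used. Theorem 2 gives $\mathbb EF_\theta\le\delta\omega_\theta$. So $\mathbb EF_{\hat\theta}\le\sum_\theta\mathbb EF_\theta\le\delta$. ∎

A $b$-bit description thus costs $O(\sqrt{v_Kb/n}+\sqrt{b/N}+b/n)$. There is no such cost if the pair is fit on a separate split.

## 5 Examples

### 5.1 The First Gibbs Round

Fakoor et al. find one round effective in experiments, and remark that less than a round leaves the synthetic data strongly dependent on the real data. The effective dimension has a threshold at exactly this point.

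**Proposition 6.** *Let $\mathcal X=\mathbb R^d$, and suppose that $p$ and the estimated conditionals have Lebesgue densities.*

*(a) If $K$ consists of the first $s<d$ steps of a round, then $V_K\ge(1-s/d)^2V$ for every $V$.*

*(b) If $K=T^k$ with $k\ge1$, then $V_K/V\to0$ as $V\to\infty$.*

*(c) If $p$ is Gaussian with covariance $\Sigma$, then $\Gamma_\infty(P)^2\le\det\Sigma\,\prod_i(\Sigma^{-1})_{ii}-1$.*

The bound in (c) can grow exponentially with $d$, but it does not involve $V$. It controls both $V_K$ and $R$, so Theorem 2 then allows $V\gg n$ as long as $m\gg V$.

The spectrum alone does not determine the rate. Let $d\ge2$, and let $p$ be a mixture, with positive weights, of uniform laws on infinitely many cubes with disjoint coordinate ranges. Give the first cube mass $1-\eta$. The exact sampler never changes cubes, so every $\lambda_j$ equals 1. Yet $V_P\le4\eta V$, by Lemma 1(d) applied with the kernel that always draws from the first cube.

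### 5.2 The Limit of Augmentation

**Proposition 7.** *Let $5\le V\le n$ and $\eta>0$. There are an atomless law $p$ on $\mathbb R^2$ and a finite class of 0–1 losses, of VC dimension at most $V$, with the following property. One exact Gibbs round has $\Delta_K=0$ and $V_K\le\eta$, but for every $m$, any minimizer $g^*$ of $D_{\rm emp}$ satisfies*

$$\mathbb E\big[D(g^*)-D_{\rm emp}(g^*)\big]\ge\frac{V}{40n}.$$

So a remainder of order $V/n$ is needed in Theorem 2, and $\mathcal E$ can underestimate the gap once $m\gg n^2/V$. Both propositions are proved in Appendix D.

## 6 Discussion

Augmentation by a Markov chain changes the worst-case error in three ways. It introduces the bias $\alpha\Delta_K$, it reduces the dimension charged to the real sample from $V$ to $V_K$, and it charges the full dimension $V$ only to the pooled sample. In the range of (4), these terms describe the error for every atomless distribution and every sampler.

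The lower bound concerns empirical risk minimization on the pooled data with a worst-case student class. A particular class, or a different procedure, may do better. We also leave open whether the logarithm in $R$ is needed for general VC classes.

# Appendix

## A Technical Tools

We use the following known results. In (F1)–(F3), $\mathcal L$ is a countable class of $[0,1]$-valued functions of pseudo-dimension at most $r$, and $0<\epsilon\le1$.

**(F1)** For every probability measure $\nu$, the class $\mathcal L$ contains an $\epsilon$-net in $L^2(\nu)$ of size at most $(6/\epsilon)^{2r}$. This follows from Haussler's bound $e(r+1)(2e/u)^r$ on $u$-packings in $L^1(\nu)$ [16], with $u=\epsilon^2$.

**(F2)** If $z_1,\dots,z_M$ are independent, then with probability at least $1-e^{-t}$,

$$\sup_{\ell\in\mathcal L}\Big|\sum_i\big(\ell(z_i)-\mathbb E\ell(z_i)\big)\Big|\le C\sqrt{M(r+t)}.$$

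This follows from (F1), symmetrization, Dudley's inequality and McDiarmid's inequality. None of these needs identical distributions.

**(F3)** If $\mathcal H\subset\mathcal L-\mathcal L$ has $L^2(\mu)$ norms at most $\epsilon$, and $\mu_n$ is the empirical measure of $n$ i.i.d. draws from $\mu$, then

$$\mathbb E\sup_{h\in\mathcal H}|(\mu_n-\mu)h|\le C\epsilon\sqrt{\frac{r\log(e/\epsilon)}n}+C\,\frac{r\log(e/\epsilon)}n.$$

This is [14, Corollary 5.1] combined with (F1).

**(F4)** Let $U=\sup_h|(p_n-p)h|$, over a countable class of $[0,1]$-valued functions with variances at most $\sigma^2$. Then $U\le2\mathbb EU+C(\sigma\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$ [17].

**(F5)** If $Z$ is a standard Gaussian matrix with $r$ rows and $B$ is a fixed matrix, then $\mathbb E\|ZB\|\le\sqrt r\,\|B\|+\|B\|_{\rm HS}$. This is the Chevet–Gordon inequality [18].

From now on we write $A=A_K$ and $\Gamma_r=\Gamma_r(K)$.

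### A.1 Choosing a Reference Measure

The entropy bound (F1) holds for every measure, so we may choose the one that makes $A$ smallest. Fix a finite measurable partition $\{B_y\}$ of $\mathcal X$, and put $a_y=A\mathbf 1_{B_y}$. For a positive probability vector $\nu$, let $L^2(\nu)$ be the space of functions constant on cells, with $\|h\|_\nu^2=\sum_y\nu_yh_y^2$.

**Lemma 8 (Factorization).** *We have $\sum_y\|a_y\|\le\Gamma_\infty$. Moreover, for each $r$ there is a positive probability vector $\nu$ such that the singular values $s_j$ of $A:L^2(\nu)\to L^2(p)$ satisfy $\sum_{j\le r}s_j^2\le7\,\Gamma_r^2$.*

*Proof.* Let $H$ be the span of the $a_y$. We may assume $H\ne\{0\}$, so that $\Gamma_r>0$.

For a linear map $Q:H\to\mathbb R^r$, choose unit vectors $\phi_y$ with $\langle Qa_y,\phi_y\rangle=|Qa_y|$, and let $\phi=\phi_y$ on $B_y$. Trace duality gives

$$\sum_y|Qa_y|=\operatorname{tr}(Q\circ A\phi)\le\|Q\|\,\Gamma_r.\tag{5}$$

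Taking $r=\dim H$ and $Q$ an isometry proves the first claim.

For the second claim, note that $AA^*=\sum_y a_y\otimes a_y/\nu_y$. Let $\mathcal W$ be the compact convex set of operators $W$ on $H$ with $0\preceq W\preceq I$ and $\operatorname{tr}W\le r$. By Ky Fan's maximum principle,

$$\sum_{j\le r}s_j^2=\max_{W\in\mathcal W}\sum_y\frac{\langle a_y,Wa_y\rangle}{\nu_y}.$$

The sum on the right is continuous, convex in $\nu$ and linear in $W$. Sion's minimax theorem, together with $\inf_\nu\sum_y b_y^2/\nu_y=(\sum_y|b_y|)^2$, gives

$$\inf_\nu\sum_{j\le r}s_j^2=\max_{W\in\mathcal W}\Big(\sum_y\|W^{1/2}a_y\|\Big)^2.\tag{6}$$

Fix $W\in\mathcal W$ and put $Q=r^{-1/2}ZW^{1/2}$, where $Z$ is an $r\times\dim H$ standard Gaussian matrix. By (F5), $\mathbb E\|Q\|\le2$. Since $|u|\ge r^{-1/2}\|u\|_1$ on $\mathbb R^r$, we also have $\mathbb E|Qa_y|\ge\sqrt{2/\pi}\,\|W^{1/2}a_y\|$. Taking expectations in (5) shows that (6) is at most $2\pi\Gamma_r^2<7\Gamma_r^2$. ∎

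### A.2 The Worst-Case Gaussian Width

Let $\mathbb G$ be the isonormal Gaussian process on $L^2(p)$. For a finite class $\mathcal H$, put $w_K(\mathcal H)=\mathbb E\max_{h\in\mathcal H}\mathbb G(Ah)$.

**Lemma 9.** *(a) Every finite class $\mathcal L$ of $[0,1]$-valued functions of pseudo-dimension at most $r$ has $w_K(\mathcal L)\le C\,\Gamma_r$.*

*(b) If $p$ is atomless, there is a class $\mathcal F$ of at most $e^{Cr}$ functions with values in $[0,1]$ such that $w_K(\mathcal F)\ge\Gamma_r/12$.*

*Proof.* First let $\mathcal L$ be as in (a), with all its members constant on the cells of a finite partition. Take $\nu$ from Lemma 8. We claim that if $\mathcal H\subset\mathcal L-\mathcal L$ has $L^2(\nu)$ norms at most $\epsilon\le1$, then

$$w_K(\mathcal H)\le C\epsilon\sqrt{\log(e/\epsilon)}\ \Gamma_r.\tag{7}$$

Let $\Pi$ be the projection in $L^2(\nu)$ onto the top $r$ right singular vectors of $A$, or the identity if there are fewer than $r$. Then

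$$\|A\Pi\|_{\rm HS}\le\sqrt7\,\Gamma_r,\qquad\|A(I-\Pi)\|\le\sqrt{7/r}\ \Gamma_r.$$

By Cauchy–Schwarz, $\mathbb E\max_h\mathbb G(A\Pi h)\le\sqrt7\,\Gamma_r\epsilon$. By Dudley's inequality and (F1),

$$\mathbb E\max_h\mathbb G\big(A(I-\Pi)h\big)\le C\,\frac{\Gamma_r}{\sqrt r}\int_0^\epsilon\sqrt{r\log(12/u)}\,du.$$

Adding the two bounds proves (7).

(a) For classes constant on cells, apply (7) with $\epsilon=1$ to $\mathcal L-\ell_0$, where $\ell_0\in\mathcal L$. For a general finite class, round all values down to multiples of $1/J$ and let $J\to\infty$. Composition with a nondecreasing function does not increase pseudo-dimension, and the widths converge.

(b) By uniform approximation in (2), there is a map $\phi$ into the unit ball that takes finitely many values $\phi_y$, on cells $B_y$, and has $\|A\phi\|_*\ge\Gamma_r/2$. Since $L^2(p)$ is infinite-dimensional, polar decomposition gives orthonormal $u_1,\dots,u_r$ with $\sum_j\langle u_j,A\phi_j\rangle=\|A\phi\|_*$. For $w\in\mathbb R^r$ define

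$$h_w(x)=\tfrac12\big(1+|\phi(x)|\operatorname{sign}\langle w,\phi(x)\rangle\big),\qquad\operatorname{sign}0=1.$$

These functions form a finite class $\mathcal L$. Its pseudo-dimension is at most $r$, the VC dimension of homogeneous halfspaces in $\mathbb R^r$.

The vector $\gamma=(\mathbb G(u_j))_{j\le r}$ is standard Gaussian. For centered jointly Gaussian $X,Y$ with $\mathbb EY^2=1$, we have $\mathbb E[X\operatorname{sign}Y]=\sqrt{2/\pi}\,\mathbb E[XY]$. Since $A1=0$,

$$w_K(\mathcal L)\ge\mathbb E\,\mathbb G(Ah_\gamma)=\frac12\sum_y|\phi_y|\,\mathbb E\big[\mathbb G(a_y)\operatorname{sign}\langle\gamma,\phi_y\rangle\big]=\frac1{\sqrt{2\pi}}\sum_j\langle u_j,A\phi_j\rangle\ge\frac{\Gamma_r}6.$$

Take $\nu$ from Lemma 8 for this partition, and let $\mathcal F$ be an $\epsilon$-net of $\mathcal L$ in $L^2(\nu)$ as in (F1). Apply (7) to the differences between members of $\mathcal L$ and their nearest net points. This gives

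$$w_K(\mathcal F)\ge\Gamma_r/6-C\epsilon\sqrt{\log(e/\epsilon)}\,\Gamma_r.$$

A small universal $\epsilon$ completes the proof. ∎

### A.3 Passing to Finite Samples

**Lemma 10.** *For every finite class $\mathcal H$ of $[0,1]$-valued functions,*

$$\frac{w_K(\mathcal H)}{6\sqrt n}-\frac{\log|\mathcal H|}n\le\mathbb E\max_{h\in\mathcal H}(p_n-p)Kh\le\frac{6\,w_K(\mathcal H)}{\sqrt n}+\frac{6\log|\mathcal H|}n.$$

*Proof.* Let $\xi=(Ah(x))_h$ with $x\sim p$, and let $G=(\mathbb G(Ah))_h$. These centered vectors have the same covariance. Let $F(z)=\log\sum_he^{z_h}$.

Fix $z$ and put $q_h=e^{z_h-F(z)}$. For $Y\in\{\xi,G\}$, let $\bar Y_h=Y_h-\sum_{h'}q_{h'}Y_{h'}$. The variance $\tau_h^2$ of $\bar Y_h$ is the same in both cases. It is at most 1, because each $Y_h$ has standard deviation at most $1/2$. Also $|\bar\xi_h|\le2$.

Let $\psi(u)=e^u-1-u$ and $0<\lambda\le1$. Since $Y$ is centered and $\sum_hq_h\bar Y_h=0$,

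$$\mathbb EF(z+\lambda Y)-F(z)=\mathbb E\log\Big(1+\sum_hq_h\psi(\lambda\bar Y_h)\Big).\tag{8}$$

We claim that (8) lies between $\lambda^2s^2/16$ and $2\lambda^2s^2$, where $s^2=\sum_hq_h\tau_h^2$.

For the upper bound, use $\log(1+u)\le u$. Then use $\psi(u)\le2u^2$ on $[-2,2]$ when $Y=\xi$, and $\mathbb E\psi(\lambda\bar G_h)=e^{\lambda^2\tau_h^2/2}-1\le\lambda^2\tau_h^2$ when $Y=G$.

For the lower bound, use $\psi(u)\ge\min(u^2/4,1)$ on $\mathbb R$ and $\log(1+u)\ge u/2$ on $[0,1]$. It remains to check that

$$\mathbb E\min\big(\lambda^2\bar Y_h^2/4,\,1\big)\ge\lambda^2\tau_h^2/8.$$

For $\xi$, the truncation has no effect. For $G$, the inequality $\min(a,1)\ge a-a^2/4$ gives the lower bound $\lambda^2\tau_h^2/4-3\lambda^4\tau_h^4/64$, which suffices.

Since $2/36<1/16$, for every $z$ we obtain

$$\mathbb EF(z+\xi/6)\le\mathbb EF(z+G),\qquad\mathbb EF(z+G/6)\le\mathbb EF(z+\xi).$$

Replacing $n$ independent summands one at a time gives

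$$\mathbb EF\Big(\tfrac16\sum_i\xi_i\Big)\le\mathbb EF(\sqrt n\,G),\qquad\mathbb EF\big(\tfrac16\sqrt n\,G\big)\le\mathbb EF\Big(\sum_i\xi_i\Big).$$

The lemma follows from $\max_hz_h\le F(z)\le\max_hz_h+\log|\mathcal H|$. ∎

## B Proof of Theorem 2

Let $p_m'$ be the empirical measure of $X_m'$. Then

$$\hat\mu-p=\alpha(pK-p)+\alpha(p_n-p)K+(1-\alpha)(p_n-p)+\alpha(p_m'-p_nK).\tag{9}$$

We bound each term uniformly over $\mathcal L$. The first contributes at most $\alpha\Delta_K$.

Apply (F2) to the third term, and conditionally on $X_n$ to the fourth. Outside an event of probability $2e^{-t}$, together they contribute at most

$$C\,\frac{(\sqrt n+\sqrt m)\sqrt{V+t}}N\le C\sqrt{\frac{V+t}N}.$$

For the second term, let $U=\sup_{\ell\in\mathcal L}|(p_n-p)K\ell|$. By (2), $\operatorname{Var}_p(K\ell)\le v_K$. So by (F4), outside an event of probability $e^{-t}$,

$$U\le2\mathbb EU+C\big(\sqrt{v_Kt/n}+t/n\big).$$

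It remains to show that $\mathbb EU\le C(\Gamma_V/\sqrt n+R)$. By monotone convergence we may assume that $\mathcal L$ is finite.

**Small classes.** For any $\mathcal N\subset\mathcal L$ and $\ell_0\in\mathcal N$, symmetry of $\mathbb G$ and Lemma 9(a) give

$$\mathbb E\max_{\ell\in\mathcal N}|\mathbb G(A\ell)|\le2w_K(\mathcal N)+\|A\ell_0\|\le C\,\Gamma_V.$$

Applying Lemma 10 to $\mathcal N\cup(1-\mathcal N)$ yields

$$\mathbb E\max_{\ell\in\mathcal N}|(p_n-p)K\ell|\le\frac{C\,\Gamma_V}{\sqrt n}+\frac{6\log(2|\mathcal N|)}n.\tag{10}$$

If $|\mathcal G|\le2^V$, take $\mathcal N=\mathcal L$. This gives the remainder $CV/n$.

**General classes.** If $V>n$, the first entry of $R$ exceeds 1 and the corresponding bound is trivial. Otherwise, let $\mathcal N$ be a net from (F1) in $L^2(pK)$ at scale $\epsilon=\sqrt{V/n}$. Then $\log|\mathcal N|\le CV\log(e+n/V)$. Write $\tilde\ell$ for a nearest net point to $\ell$.

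Given $X_n$, draw $y_i\sim K(x_i,\cdot)$ independently. Unconditionally, the $y_i$ are i.i.d. from $pK$. Their empirical measure $\mu_n$ satisfies $\mathbb E[\mu_n\mid X_n]=p_nK$. By Jensen's inequality and (F3),

$$\mathbb E\sup_\ell|(p_n-p)K(\ell-\tilde\ell)|\le\mathbb E\sup_\ell|(\mu_n-pK)(\ell-\tilde\ell)|\le C\,\frac Vn\log\Big(e+\frac nV\Big).$$

Adding (10) gives the bound with the first entry of $R$.

**The bound without $V$.** Suppose that all members of $\mathcal L$ are constant on the cells of a finite partition. Then $U\le\sum_y|(p_n-p)K\mathbf 1_{B_y}|$. By Lemma 8,

$$\mathbb EU\le\frac1{\sqrt n}\sum_y\|a_y\|\le\frac{\Gamma_\infty}{\sqrt n}.$$

Rounding extends this to every finite class, which gives the second entry of $R$. The three exceptional events have total probability at most $3e^{-t}=\delta$. ∎

## C Proof of Theorem 3

We build one class for each term of $\mathcal E$, merge the three, and convert the result into students. Fix an integer $1\le r\le V$, to be chosen in Step 4.

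**Step 1: the bias.** Choose a set $B$ with $pK(B)-p(B)=\Delta_K$, and let $\mathcal F_1=\{\mathbf 1_B\}$. By (9),

$$\mathbb E(\hat\mu-p)\mathbf 1_B=\alpha\Delta_K.\tag{11}$$

**Step 2: the pooled sample.** Partition $\mathcal X$ into $2N$ cells $B_y$ of equal $p$-mass, and put $z_y=(\hat\mu-p)(B_y)$. The set $O$ of occupied cells has at most $N$ members, so $\sum_{y\in O}z_y\ge1/2$.

Independently of the data and of each other, give each cell a uniform label $b_y\in\{1,\dots,r\}$ and a uniform sign $\zeta_y$. For $s\in\{\pm1\}^r$, let $h_s=(1+s_{b_y}\zeta_y)/2$ on $B_y$. Since $\sum_yz_y=0$,

$$\max_s(\hat\mu-p)h_s=\frac12\sum_{b=1}^r\Big|\sum_{y:\,b_y=b}\zeta_yz_y\Big|.$$

Let $n_y$ be the number of occupied cells with label $b_y$. By Khintchine's inequality and Cauchy–Schwarz, the expectation over the signs is at least

$$\frac1{2\sqrt2}\sum_{y\in O}\frac{|z_y|}{\sqrt{n_y}}.$$

For $y\in O$, the mean of $n_y$ over the labels is at most $1+N/r\le2N/r$. By Jensen's inequality and Fubini's theorem, some fixed labels and signs therefore give a class $\mathcal F_2$ of at most $2^r$ functions with

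$$\mathbb E\max_{h\in\mathcal F_2}(\hat\mu-p)h\ge\frac18\sqrt{\frac rN}.\tag{12}$$

**Step 3: the effective dimension.** Let $\mathcal F_3$ be the class from Lemma 9(b). The last term of (9) has conditional mean zero given $X_n$, so by Jensen's inequality, dropping it cannot increase the expected maximum. Apply Lemma 10 to the second term of (9) and Hoeffding's maximal inequality to the third. This gives

$$\mathbb E\max_{h\in\mathcal F_3}(\hat\mu-p)h\ge\alpha\Big(\frac{\Gamma_r}{72\sqrt n}-\frac{Cr}n\Big)-\alpha\Delta_K-C(1-\alpha)\sqrt{\frac rn}.$$

Since $\Gamma_r\le\sqrt r$ and $(1-\alpha)\sqrt{r/n}\le\sqrt{r/N}$, we obtain

$$\mathbb E\max_{h\in\mathcal F_3}(\hat\mu-p)h\ge\frac{\Gamma_r}{72\sqrt n}-\alpha\Delta_K-C\sqrt{\frac rN}-\frac{Cr}n.\tag{13}$$

**Step 4: merging the classes.** Let $\mathcal F$ consist of all $h$ and $1-h$ with $h\in\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$. Then $|\mathcal F|\le2^{C_1r}$ for a universal integer $C_1$. Choose

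$$r=\max\{1,\lfloor(V-1)/C_1\rfloor\}.$$

Then $V\le4C_1r$, so $\Gamma_V\le4C_1\Gamma_r$ by Lemma 1(a). Put

$$S=\max_{h\in\mathcal F}(p-\hat\mu)h=\max_{h\in\mathcal F}|(p-\hat\mu)h|.$$

The left sides of (11), (12) and (13) are each at most $\mathbb ES$. Combining the three bounds gives

$$\mathcal E\le C_2\big(\mathbb ES+V/n\big)$$

for a universal $C_2$. Set $C_0=2C_2$. If $\mathcal E\ge C_0V/n$, the last term can be absorbed on the left. If instead $m\le n^2/V$, then $N\le2n^2/V$, and (12) gives $V/n\le\sqrt{2V/N}\le C\,\mathbb ES$. In both cases,

$$\mathbb ES\ge c\,\mathcal E\qquad\text{and}\qquad V/n\le C\mathcal E.$$

**Step 5: constant probability.** Apply the finite-class form of Theorem 2 to $\mathcal F$, with $C_1r$ in place of $V$. We have $\Gamma_{C_1r}\le C_1\Gamma_V$, $v_K\le V_K$ and $V/n\le C\mathcal E$. Therefore $\mathbb P(S>Ct\mathcal E)\le3e^{-t}$ for $t\ge2$, and so $\mathbb ES^2\le C\mathcal E^2$. Put $\eta=\mathbb ES/2$, which lies in $[c\,\mathcal E,1/2]$. The Paley–Zygmund inequality gives $\mathbb P(S\ge\eta)\ge c$.

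If $V-1\ge C_1$, then $|\mathcal F|\le2^{V-1}$. Otherwise $|\mathcal F|\le2^{C_1}$, and by a union bound some single $h\in\mathcal F$ satisfies $(p-\hat\mu)h\ge\eta$ with probability at least $c\,2^{-C_1}$. In that case we keep only this $h$. Either way, $|\mathcal F|\le2^{V-1}$, and the event $\{\max_{h\in\mathcal F}(p-\hat\mu)h\ge\eta\}$ has probability bounded below by a universal constant.

**Step 6: the students.** Let $\mathcal G$ consist of the constant $g_0=\frac12-\frac\eta4$ and the functions $g_h=\frac12(1+h-ph)$ for $h\in\mathcal F$. All take values in $[0,1]$, and $|\mathcal G|\le2^V$. Here $\ell_g=g$, so $D(g_h)=\frac12$ for every $h$.

On the event from Step 5, some $g_h$ has $D_{\rm emp}(g_h)\le\frac12-\frac\eta2<D_{\rm emp}(g_0)$. Every minimizer is then one of the $g_h$. Its generalization gap is at least $\eta/2$, and its excess risk is $\eta/4$. ∎

## D Proofs for the Examples

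### D.1 Proof of Proposition 6

(a) Let $\chi:\mathbb R\to\mathbb R^V$ have period 1 and take each value $\pm e_j$ on a subinterval of $[0,1)$ of length $1/(2V)$. Put $\phi_J(x)=\chi(Jx^1)$, where $x^1$ is the first feature. We use Fejér's lemma: if $F$ is bounded, measurable and 1-periodic, and $Y$ has a density, then $\mathbb EF(JY)\to\int_0^1F$ as $J\to\infty$.

With probability $\beta=1-s/d$, the chain leaves the first feature unchanged. Otherwise its new value has a density. Hence $K\phi_J-\beta\phi_J\to0$ pointwise, and so in $L^2(p)$. Fejér's lemma also gives $\operatorname{Cov}_p(\phi_J)\to I/V$. Thus $\operatorname{Cov}_p(K\phi_J)\to\beta^2I/V$, and $\Gamma_V(K)\ge\beta\sqrt V$.

(b) After a full round, $K(x,\cdot)$ has a Lebesgue density that depends measurably on $x$. The space $L^1(\mathbb R^d)$ is separable. So for each $\eta>0$ there is a Markov kernel $K'$ with finitely many distinct rows, say $J$, such that

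$$\mathbb E_{x\sim p}\mathrm{TV}\big(K(x,\cdot),K'(x,\cdot)\big)^2\le\eta^2.$$

The operator $A_{K'}$ has rank at most $J$. By Lemma 1(c,d), $\Gamma_V(K)\le\sqrt J+2\eta\sqrt V$. Divide by $\sqrt V$, let $V\to\infty$, and then let $\eta\to0$.

(c) By convexity of $\Gamma_r$, it suffices to treat one fixed order. The input $x$ and output $x'$ of the round are then jointly Gaussian, with canonical correlations $\varrho_1,\dots,\varrho_d$. By Mehler's formula, the singular values of the kernel are the products $\prod_i\varrho_i^{a_i}$ over multi-indices $a$. Their squares sum to

$$\prod_i(1-\varrho_i^2)^{-1}=\frac{\det\Sigma}{\det\operatorname{Cov}(x'\mid x)}.$$

Given $x$, the vector $x'$ is a translate of a unit triangular linear function of independent noises with variances $1/(\Sigma^{-1})_{ii}$. The denominator is the product of these variances. Centering removes the term $a=0$, which equals 1. Lemma 1(c) finishes the proof. ∎

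### D.2 Proof of Proposition 7

By [19], there are arbitrarily large degrees $b$ for which the following holds. There is a sequence of connected $b$-regular bipartite graphs, with size and girth tending to infinity, whose biadjacency matrices have second singular value at most $2\sqrt{b-1}$.

Let $r=\lfloor V/5\rfloor\ge V/10$. Choose such a graph with $b\ge4V/\eta$, girth greater than $10r$, and $M\ge4nb$ vertices on each side, labelled $1,\dots,M$. Let $p$ be uniform on the union of the squares $[i,i+1)\times[j,j+1)$ over the edges $(i,j)$.

**The sampler.** An exact round is $P=(P_1P_2+P_2P_1)/2$, where $P_i$ resamples feature $i$. It preserves $p$, so $\Delta_P=0$. On mean-zero functions, each of the two products has norm equal to the maximal correlation of $x^1$ and $x^2$. This is the second singular value divided by $b$, so it is at most $2/\sqrt b$. Lemma 1(c) gives $V_P\le4V/b\le\eta$.

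**The class.** For a set $I$ of at most $r$ right vertices, let $h_I(x)$ indicate that $\lfloor x^1\rfloor$ has a neighbor in $I$. Take the losses $1-h_I$.

A shattered set of $5r$ points would have distinct left vertices, forming a set $Y$. By the girth condition, the edges that meet $Y$ form a forest. So fewer than $5r$ right vertices have two or more neighbors in $Y$, and single neighborhoods have at most $10r$ distinct nonempty traces on $Y$. Unions of at most $r$ of them have at most $(10e)^r<2^{5r}$ traces, a contradiction. The VC dimension is therefore less than $5r\le V$.

**The gap.** Let $I=\{\lfloor x_i^2\rfloor:i\le r\}$ be the set of right vertices of the first $r$ training points. For $i\le r$ we have $h_I(x_i)=1$. We also have $Ph_I(x_i)\ge\frac12$, because the first feature is resampled first with probability $\frac12$. Hence

$$\mathbb E[\hat\mu h_I\mid X_n]\ge\frac r{2n}.$$

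On the other hand, every admissible set $I'$ has $ph_{I'}\le rb/M\le r/(4n)$. A minimizer of $D_{\rm emp}$ maximizes $\hat\mu h_{I'}$ over $I'$, so its gap is at least $\hat\mu h_I-r/(4n)$. Its expected gap is therefore at least $r/(4n)\ge V/(40n)$. ∎
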